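# The Optimal Rate of Mean-Field Stein Variational Gradient Descent with Adaptive Bounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Stein variational gradient descent (SVGD) chooses a new kernel at every iteration. Melcher, Weissmann, Wilson and Zech analyzed its mean-field limit when the potential has bounded Hessian, the target satisfies Talagrand's inequality $T1$, and the feature maps and their gradients are uniformly bounded. They proved that the kernelized Stein discrepancy (KSD) tends to zero, and deduced linear convergence from a generalized Stein log-Sobolev inequality. We determine how fast any selection rule can be in this setting, for step sizes that guarantee descent. For every such target and every Gaussian initialization, some kernel sequence makes both the Kullback-Leibler (KL) divergence and the supremum of the KSD over all admissible kernels $O(1/n)$. In every dimension there is a target for which neither quantity can be $o(1/n)$. For a Gaussian target and a Gaussian initialization with a different covariance, no rule beats $1/(n\log n)$ in KL divergence. This rate is attained when the covariances commute, and the optimal constant in the small-step limit is then given by their Bures-Wasserstein distance. The upper bounds are existence results that use kernels tailored to the target and the initialization.

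## 1 Introduction

SVGD [2] approximates a target $\pi\propto e^{-V}$ by moving a distribution along a kernelized descent direction of the KL divergence. Its behavior depends strongly on the kernel. Melcher et al. [1] therefore proposed Ad-SVGD, which reselects the kernel from a given class as the iteration proceeds, aiming at the largest KSD. Their analysis allows any class with uniform bounds on the feature maps and their gradients. It shows that the maximal KSD over the class converges to zero, but gives no rate. Linear convergence in KL divergence follows if the class as a whole satisfies a Stein log-Sobolev inequality [1, Appendix B].

A uniformly bounded class can be very large and need not be compact. Obstructions known for one smooth kernel therefore leave open what the best rule can achieve along its own iterates. We show that the answer is the rate $1/n$, and that it is dictated by the tails. A step of length $\delta$ uses up at least a constant times $\delta^2$ of the remaining KL divergence, however little mass it moves. If the divergence falls too quickly, not enough of it is left to bring the tails into place.

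### 1.1 Related work.

The descent lemma for mean-field SVGD was developed in [3] and established under $T1$ in [4]. It gives the rate $O(1/n)$ for the *squared* KSD, averaged over the iterations. The same rate was recently obtained under weaker assumptions [5]. A sublinear KL rate appears in [6] under a log-Sobolev inequality and further technical conditions. Adaptive mixtures of finitely many kernels were introduced in [10].

The closest negative results concern fixed kernels. Duncan et al. [7] rule out exponential decay near equilibrium for regular kernels. Korba et al. [3, Section 11.3] observe that the kernel bounds needed for descent conflict with the Stein log-Sobolev inequality. Carrillo et al. [8] give further cases in which that inequality fails, and prove it for nonsmooth, exponentially weighted kernels, which lie outside the setting of [1]. On the torus, Chizat et al. [9] obtain local polynomial rates for Riesz kernels, and these exceed $1/t$ for smooth data. We know of no earlier matching upper and lower bounds over all selection rules in the setting of [1].

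We borrow several tools. Bounding the length of a descent trajectory by the decay of its objective is the classical argument of Łojasiewicz. Finite-rank SVGD kernels are studied in [11]. Our hard target uses the fact that a Lipschitz image of a Gaussian cannot have deep gaps between modes, compare [17]. Our general construction uses the Knothe-Rosenblatt map [13, 14] and Moser's flow [15]. It also shortens a large shear by conjugating it with a contraction, an idea familiar from distortion in transformation groups [16].

### 1.2 Contributions.

Let $\gamma$ be the step size and $B$ the kernel bound. All results concern the mean-field iteration under the target and kernel assumptions of [1]. The lower bounds also use a step size restriction, Assumption 3.

(i) **A last-iterate rate under $T1$.** For every target and every Gaussian initialization, kernels of rank at most $d$ achieve $O(1/n)$ in KL divergence, in total variation and in the unsquared KSD, maximized over all admissible kernels. Each selected kernel maximizes the KSD up to a constant factor (Theorem 10). No convexity, Poincaré or log-Sobolev assumption is made.

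(ii) **A matching lower bound.** For one smooth target in each dimension, no rule improves this rate in KL divergence or maximal KSD from any Gaussian initialization (Theorem 5). For an arbitrary target, a KL rate $O(n^{-1-\delta})$ with $\delta>0$ is possible from $\mathcal N(0,\sigma^2I)$ for at most one value of $\sigma$ (Corollary 4).

(iii) **The sharp constant for Gaussians.** If the initialization and the target are Gaussian with covariances $\Sigma_0\ne\Sigma$, every rule satisfies
$$\limsup_{n\to\infty}\ n\log n\ \mathrm{KL}(\mu_n\mid\pi)\ \ge\ (1-\eta)\,\frac{\mathrm{BW}^2(\Sigma_0,\Sigma)}{2\gamma B^2},$$
where $\mathrm{BW}$ is the Bures-Wasserstein distance and $\eta=O(\gamma B^2)$ (Theorem 3). For commuting covariances, the same expression without the factor $1-\eta$ is attained (Theorem 6).

## 2 Mathematical background

We identify measures with their densities and write $\mathcal F(\mu)=\mathrm{KL}(\mu\mid\pi)$. Gaussians are always nondegenerate. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\mathbb B_r$ is the closed centered ball of radius $r$, and $\mathbb B=\mathbb B_1$. For a $C^1$ vector field we set $(\nabla w)_{ij}=\partial_iw_j$ and $\|w\|=\sup|w|+\sup|\nabla w|$. Positive constants $c,C$ may change from line to line.

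### 2.1 Targets.

We use the two assumptions on the target made in [1].

**Assumption 1.** The potential $V$ is $C^2$ and $\|\nabla^2V(x)\|_{\rm op}\le L$ for all $x\in\mathbb R^d$.

**Assumption 2.** The target has a finite first moment, and there is $\lambda>0$ such that $\mathcal W_1(\mu,\pi)\le\sqrt{2\mathcal F(\mu)/\lambda}$ for all $\mu$ with a finite first moment.

Assumption 2 holds if and only if $\int e^{a|x|^2}d\pi<\infty$ for some $a>0$ [12]. By Assumption 1, $V$ varies by at most $C(1+|x|)$ on the unit ball around $x$. Estimating the mass of this ball gives the first inequality in
$$c|x|^2-C\le V(x)\le C(1+|x|^2),\tag{1}$$
and the second follows directly from Assumption 1.

### 2.2 Kernels and the kernelized Stein discrepancy.

Let $k$ be a positive semidefinite scalar kernel with reproducing kernel Hilbert space $\mathcal H_0$ and feature map $\Phi(x)=k(\cdot,x)$. We call $k$ *admissible*, and write $k\in\mathcal K_B$, if $\Phi$ is $C^1$ and
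$$\|\Phi(x)\|_{\mathcal H_0}^2\le B^2,\qquad \sum_i\|\partial_i\Phi(x)\|_{\mathcal H_0}^2\le B^2\qquad\text{for all }x.$$
The kernel assumption of [1] says that the class is contained in $\mathcal K_B$. For example, $\exp(-\sum_i(x_i-y_i)^2/h_i)$ is admissible if $B^2\ge\max\{1,\sum_i2/h_i\}$.

With $\mathcal S_\pi f=\nabla\cdot f-\nabla V\cdot f$, the SVGD direction and the KSD are
$$\psi_k^\mu=\int(\nabla\Phi-\Phi\nabla V)\,d\mu\in\mathcal H_0^d,\qquad \mathrm{KSD}_k^2(\mu)=\|\psi_k^\mu\|^2_{\mathcal H_0^d}=\int\mathcal S_\pi\psi_k^\mu\,d\mu .$$
We put $\mathrm{KSD}_*(\mu)=\sup_{k\in\mathcal K_B}\mathrm{KSD}_k(\mu)$.

## 3 Adaptive kernel selection as a control problem

A *run* is a sequence
$$\mu_{n+1}=(\mathrm{Id}+\gamma\psi_{k_n}^{\mu_n})_\sharp\,\mu_n,\qquad k_n\in\mathcal K_B,$$
with no restriction on how $k_n$ is chosen. This includes exact and inexact Ad-SVGD over any admissible class. It also includes variable step sizes $\gamma_n\le\gamma$, which can be absorbed into the kernel.

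To describe the displacements that a kernel can produce, define the matrix
$$Q_\mu(w)=\int(\nabla w-\nabla V\otimes w)\,d\mu .$$
If $w$ has compact support, on which $\mu$ is positive and $C^1$, integration by parts gives
$$Q_\mu(w)=-\int\nabla\log(\mu/\pi)\otimes w\,d\mu.\tag{2}$$
For $0<\|f\|<\infty$, the kernel $B^2f(x)\cdot f(y)/\|f\|^2$ is admissible and has KSD equal to $B|Q_\mu(f)|/\|f\|$. Together with Stein's identity $\psi_k^\pi=0$, this yields
$$\frac{B}{\sqrt d\,\|f\|}\Big|\int\mathcal S_\pi f\,d\mu\Big|\ \le\ \mathrm{KSD}_*(\mu)\ \le\ B\int(1+|\nabla V|)\,|\mu-\pi|\,dx.\tag{3}$$

**Lemma 1.** *Let $u$ be a $C^1$ field with $Q_\mu(u)=\operatorname{diag}(q_1,\dots,q_d)$, where $q_i>0$ whenever $u_i\not\equiv0$. Summing over these indices, suppose that $\sum_iu_i^2/q_i\le\gamma B^2$ and $\sum_i|\nabla u_i|^2/q_i\le\gamma B^2$ everywhere. Then*
$$k(x,y)=\sum_i\frac{u_i(x)u_i(y)}{\gamma q_i}$$
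*is admissible, $\gamma\psi_k^\mu=u$, and $\gamma\,\mathrm{KSD}_k^2(\mu)=\operatorname{Tr}Q_\mu(u)$.*

*Proof.* The two inequalities are the admissibility conditions for the features $u_i/\sqrt{\gamma q_i}$. The $i$-th component of $\gamma\psi_k^\mu$ is $\sum_jQ_\mu(u)_{ij}u_j/q_j=u_i$. Finally, $\int\mathcal S_\pi u\,d\mu=\operatorname{Tr}Q_\mu(u)$. ∎

## 4 Convergence analysis: lower bounds

The following is a version of the step size restriction in [1, 4]. It is needed only in this section.

**Assumption 3.** The law $\mu_0$ has a finite first moment, $\mathcal F(\mu_0)<\infty$, and
$$\gamma B^2\Big(1+|\nabla V(0)|+L\!\int\!|x|\,d\pi+L\sqrt{2\mathcal F(\mu_0)/\lambda}\Big)\le\frac12,\qquad \eta:=\gamma B^2\Big(1+\frac L2\Big)\le\frac12 .$$

### 4.1 The length of a run.

Write $\mathcal F_n=\mathcal F(\mu_n)$, $\psi_n=\psi_{k_n}^{\mu_n}$ and $G_n=\mathrm{KSD}_{k_n}(\mu_n)$. Let $T_n$ be the composition of the first $n$ update maps, and put
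$$\Lambda_n=\gamma B\sum_{m<n}G_m,\qquad \bar\gamma=\frac{\gamma B^2}{1-\eta}.$$

**Lemma 2.** *Under Assumptions 1–3, every run has the following properties.*

(a) *$(\gamma BG_n)^2\le\bar\gamma\,(\mathcal F_n-\mathcal F_{n+1})$.*

(b) *$T_n$ is a $C^1$ diffeomorphism with Lipschitz constant at most $e^{\Lambda_n}$ and $\det\nabla T_n\ge e^{-2d\Lambda_n}$. For every orthonormal basis $(u_i)$,*
$$\sum_i\sup_x|u_i\cdot(T_nx-x)|^2\le\Lambda_n^2 .$$

(c) *If $p\in\{0,1\}$ and $a=\limsup n(\log n)^p\mathcal F_n<\infty$, then*
$$\Lambda_n\le\big(\sqrt{\bar\gamma a}+o(1)\big)\frac{(\log n)^{1-p/2}}{1-p/2}.$$

*Proof.* Part (a) is the usual descent argument [3, 4], which we include to fix the constant. The reproducing property gives $|\psi_n|,|\nabla\psi_n|\le BG_n$. Also $G_n\le B(1+\int|\nabla V|\,d\mu_n)$. If $\mathcal F_n\le\mathcal F_0$, the three assumptions therefore imply $\gamma BG_n\le1/2$. The update is then a diffeomorphism, and
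$$\mathcal F_{n+1}-\mathcal F_n=\int\big[V(x+\gamma\psi_n)-V(x)-\log\det(I+\gamma\nabla\psi_n)\big]d\mu_n\le-(1-\eta)\gamma G_n^2 .$$
Here we used $|\log\det(I+A)-\operatorname{Tr}A|\le|A|^2$ for $|A|\le1/2$. Induction proves (a).

The singular values of $I+\gamma\nabla\psi_m$ lie between $e^{-2\gamma BG_m}$ and $e^{\gamma BG_m}$, which gives the first part of (b). Moreover,
$$|u_i\cdot(T_nx-x)|\le\gamma B\sum_{m<n}\|u_i\cdot\psi_m\|_{\mathcal H_0},\qquad\sum_i\|u_i\cdot\psi_m\|_{\mathcal H_0}^2=G_m^2 .$$
Minkowski's inequality gives the second part.

For (c), let $b_m=m(\log m)^{p/2}$ and $Z_n=\sum_{2\le m<n}1/b_m\sim(\log n)^{1-p/2}/(1-p/2)$. We have $(b_m-b_{m-1})\mathcal F_m\le(a+o(1))/b_m$. By (a), Cauchy-Schwarz and summation by parts,
$$(\Lambda_n-\Lambda_2)^2\le\bar\gamma Z_n\sum_{2\le m<n}b_m(\mathcal F_m-\mathcal F_{m+1})\le\bar\gamma\,(a+o(1))Z_n^2 .\qquad∎$$

### 4.2 Gaussian tails.

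Recall that $\mathrm{BW}^2(\Sigma_0,\Sigma)=\operatorname{Tr}\big(\Sigma_0+\Sigma-2(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})^{1/2}\big)$.

**Theorem 3.** *Let $\mu_0$ and $\pi$ be Gaussian with covariances $\Sigma_0$ and $\Sigma$. Under Assumption 3, every run satisfies*
$$\limsup_{n\to\infty}\ n\log n\ \mathcal F(\mu_n)\ge(1-\eta)\frac{\mathrm{BW}^2(\Sigma_0,\Sigma)}{2\gamma B^2}.$$

*Proof.* Let $A$ be the symmetric positive definite solution of $A\Sigma_0A=\Sigma$, with orthonormal eigenvectors $u_i$ and eigenvalues $\alpha_i$. Let $\sigma_i$ and $\tau_i$ be the standard deviations of $u_i\cdot x$ under $\mu_0$ and $\pi$. Then $\tau_i=\alpha_i\sigma_i$, so
$$\sum_i(\tau_i-\sigma_i)^2=\operatorname{Tr}\big((A-I)\Sigma_0(A-I)\big)=\mathrm{BW}^2(\Sigma_0,\Sigma).$$

We may assume that the limit superior $a$ is finite, so that $\mathcal F_n=o(1/n)$. Fix $i$ and define $t_n$ by $\pi(u_i\cdot x>t_n)=1/n$. For every Borel set $E$,
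$$\big(\sqrt{\mu_n(E)}-\sqrt{\pi(E)}\big)^2\le\int(\sqrt{\mu_n}-\sqrt\pi)^2dx\le\mathcal F_n .$$
Hence $\mu_n(u_i\cdot x>t_n)=(1+o(1))/n$. Define $t_n'$ by requiring $\mu_0(u_i\cdot x>t_n')$ to equal this probability. Since $\mu_n=(T_n)_\sharp\mu_0$, we have $|t_n-t_n'|\le\sup_x|u_i\cdot(T_nx-x)|$.

The Gaussian quantiles satisfy $t_n\sim\tau_i\sqrt{2\log n}$ and $t_n'\sim\sigma_i\sqrt{2\log n}$. Parts (b) and (c) of Lemma 2 now give
$$\big(\mathrm{BW}(\Sigma_0,\Sigma)-o(1)\big)\sqrt{2\log n}\le\Lambda_n\le\big(2\sqrt{\bar\gamma a}+o(1)\big)\sqrt{\log n}.$$
Thus $a\ge\mathrm{BW}^2(\Sigma_0,\Sigma)/(2\bar\gamma)$. ∎

**Corollary 4.** *Let $\pi$ satisfy Assumptions 1–2. There is at most one $\sigma>0$ for which some run from $\mathcal N(0,\sigma^2I)$, satisfying Assumption 3, has $\mathcal F(\mu_n)=O(n^{-1-\delta})$ for some $\delta>0$.*

*Proof.* Lemma 2(a) gives $\Lambda_{2n}-\Lambda_n\le\sqrt{\bar\gamma n\mathcal F_n}$, so $\Lambda=\sup_n\Lambda_n$ is finite for such a run. Letting $n\to\infty$ in Lemma 2(b) yields
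$$\mu_0(x_1>t+\Lambda)\le\pi(x_1>t)\le\mu_0(x_1>t-\Lambda).$$
Therefore $-t^{-2}\log\pi(x_1>t)\to1/(2\sigma^2)$, which determines $\sigma$. ∎

The generalized Stein log-Sobolev inequality of [1] bounds $\mathcal F$ by a multiple of the maximal squared KSD over the class. By Lemma 2(a), it would make exact Ad-SVGD converge linearly. So for every admissible class and all but at most one $\sigma$, it fails even when it is required only along the iterates.

### 4.3 A hard target.

Fix a smooth function $\omega:\mathbb R\to[1,8]$ of period $\log16$ with $\omega(0)=8$ and $\omega(\log4)=1$. Set
$$V(x)=y\,\omega(\log y),\qquad y=1+|x|^2.\tag{4}$$
As a function of $y$, this has a bounded first derivative and a second derivative of order $1/y$. Hence Assumption 1 holds. Assumption 2 holds because $V\ge|x|^2$.

**Theorem 5.** *Let $\pi$ be given by (4), let $\mu_0$ be any Gaussian, and put $K=1600d$. Under Assumption 3, every run satisfies*
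$$\limsup_{n\to\infty}n\,\mathcal F(\mu_n)\ge\frac1{2K^2\gamma B^2},\qquad\limsup_{n\to\infty}n\,\mathrm{KSD}_*(\mu_n)\ge\frac1{K\gamma B}.$$

*Proof.* Let $Y$ be a large power of $16$ with $Y\ge3d\Lambda_n$. The potential equals $8Y$ on the sphere $\{y=Y\}$, but only $4Y$ on the larger sphere $\{y=4Y\}$. The constants below may depend on $\mu_0$ and $B$, but not on $n$ or $Y$.

The entropy inequality $\mu_n(E)\log(1/\pi(E))\le\mathcal F_0+\log2$ lets us fix a smooth radial function $0\le\varphi_0\le1$, compactly supported away from the origin, with $\pi(\varphi_0)\ge1/2$ and $\mu_n(\varphi_0)\ge1/2$ for all $n$. Let $\varphi_1,\varphi_2$ be smooth radial cutoffs that equal $1$ when $y$ is within distance $1$ of $Y$ and $4Y$ respectively, and vanish beyond distance $2$. Then
$$\pi(\varphi_1)=e^{-8Y+O(\log Y)},\qquad\pi(\varphi_2)=e^{-4Y+O(\log Y)}.$$
Put $a_i=\mu_n(\varphi_i)/\pi(\varphi_i)$, so that $a_0\in[1/2,2]$. We claim that $|a_i-a_0|\ge1/4$ for some $i\in\{1,2\}$.

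Suppose this fails for $i=2$. Then the supports of $\varphi_0$ and $\varphi_2$ each contain a point where $\mu_n\ge\pi/4\ge ce^{-4Y}$. At the preimages of these points under $T_n$, Lemma 2(b) gives $\mu_0\ge ce^{-4Y-2d\Lambda_n}$. By log-concavity, the same bound holds on the segment between the preimages. Some point $z$ of this segment is mapped to $\{y=Y\}$, and the density bound forces $|z|=O(\sqrt Y)$.

On the ball of radius $e^{-\Lambda_n}/Y$ around $z$, we have $\mu_0\ge\mu_0(z)/2$ and $\varphi_1\circ T_n=1$. Consequently,
$$\mu_n(\varphi_1)\ge e^{-4Y-3d\Lambda_n-O(\log Y)}\ge e^{-5Y-O(\log Y)}.$$
So $a_1\ge3$ for large $Y$, which proves the claim.

For this $i$, let $\varphi=\varphi_i/\pi(\varphi_i)-\varphi_0/\pi(\varphi_0)$. Then $\pi(\varphi)=0$, $|\mu_n(\varphi)|\ge1/4$ and $|\varphi|\le e^{9Y}$. Pinsker's inequality gives $\mathcal F_n\ge e^{-18Y}/32$. Viewing $\varphi\pi$ as a function of the radius, define
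$$f(x)=\frac{x}{|x|^d\pi(x)}\int_0^{|x|}(\varphi\pi)(s)\,s^{d-1}ds.$$
This field solves $\mathcal S_\pi f=\varphi$. It vanishes on a fixed neighborhood of the origin and for $y\ge4Y+2$. Since $\pi(|\varphi|)\le2$ and $1/\pi\le Ce^{32Y}$ on its support, we have $\|f\|\le e^{33Y}$ for large $Y$. Thus $\mathrm{KSD}_*(\mu_n)\ge ce^{-33Y}$ by (3).

We can choose $Y\le48d\Lambda_n+C$, so
$$\min\{\mathcal F_n,\mathrm{KSD}_*(\mu_n)\}\ge ce^{-K\Lambda_n}.$$
If $a=\limsup n\mathcal F_n$ is finite, Lemma 2(c) now forces $K\sqrt{\bar\gamma a}\ge1$. If $a'=\limsup n\,\mathrm{KSD}_*(\mu_n)$ is finite, then $\Lambda_n\le(\gamma Ba'+o(1))\log n$, which forces $K\gamma Ba'\ge1$. ∎

## 5 Convergence analysis: matching constructions

Both constructions deliberately keep a small error in the bulk of the distribution. Removing this error slowly supplies the KSD that is needed to move the tails.

### 5.1 Gaussian targets.

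**Theorem 6.** *Let $\mu_0$ and $\pi$ be Gaussian with commuting covariances $\Sigma_0\ne\Sigma$, and let $\gamma,B>0$. There is a run with smooth kernels of rank at most $d+1$ such that*
$$\lim_{n\to\infty}n\log n\ \mathcal F(\mu_n)=\frac{\mathrm{BW}^2(\Sigma_0,\Sigma)}{2\gamma B^2}.$$

*Proof.* After a rigid motion, $\pi=\mathcal N(0,\operatorname{diag}\tau_i^2)$ and $\Sigma_0=\operatorname{diag}\sigma_i^2$. Put $a_i=\tau_i-\sigma_i$. We first assume that $\mu_0$ is centered.

*Step 1: a family of measures.* Fix a smooth nonincreasing $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $R,W\ge1$ and $s\in[0,1]^d$, let
$$\kappa_R(t)=\int_0^t\zeta\Big(\frac{t'-R}W\Big)dt',\qquad \ell_i(t)=\sigma_it+a_is_i\kappa_R(t),\qquad X_{s,R}(z)_i=\frac{z_i}{|z|}\ell_i(|z|).$$
On $\mathbb B_R$ this map is linear, with diagonal entries $b_i=\sigma_i+a_is_i$. Both $\ell_i(t)/t$ and $\ell_i'(t)$ lie between $\sigma_i$ and $\tau_i$. So spheres are mapped to strictly nested ellipsoids, and with $t=|z|$,
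$$\det\nabla X_{s,R}=\prod_i\frac{\ell_i}t\cdot\sum_i\frac{z_i^2}{t^2}\frac{t\ell_i'}{\ell_i}\ge c .$$
Thus $X_{s,R}$ is a smooth diffeomorphism, bi-Lipschitz uniformly in $s,R,W$. Let $\nu_{s,R}$ be the law of $X_{s,R}(Z)$ for $Z\sim\mathcal N(0,I)$. Note that $\nu_{0,R}=\mu_0$.

Increase the parameters by $\Delta s_i\ge0$ and $\Delta R\ge0$, and let $u=X_{s+\Delta s,R+\Delta R}\circ X_{s,R}^{-1}-\mathrm{Id}$. We have $\partial_R\kappa_R(t)=1-\zeta((t-R)/W)$. Therefore, at the point $X_{s,R}(z)$,
$$|u_i|\le|a_i|\frac{|z_i|}{|z|}\big(\Delta R+\Delta s_i(R+\Delta R+W)\big),\qquad|\nabla u_i|\le C|a_i|\Big(\frac{\Delta R}W+\frac{\Delta R}R+\Delta s_i\Big),\tag{5}$$
with $C$ independent of $W$.

By symmetry under coordinate reflections, $\int u\,d\nu_{s,R}=0$ and $Q_{\nu_{s,R}}(u)$ is diagonal. On $\{|Z|\le R\}$, the integrand of its $i$-th diagonal entry is $a_i\Delta s_i(1/b_i-b_iZ_i^2/\tau_i^2)$. Elsewhere it is $O((\Delta R+\Delta s_i)|Z|^2)$. With $\epsilon_R=\mathbb E[|Z|^2\mathbf 1_{|Z|>R}]=O(R^de^{-R^2/2})$, this entry is
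$$q_i=a_i^2\,\Delta s_i\,(1-s_i)\frac{\tau_i+b_i}{b_i\tau_i^2}+O\big((\Delta R+\Delta s_i)\epsilon_R\big).\tag{6}$$
The same comparison with the linear map gives
$$\mathcal F(\nu_{s,R})=\sum_i\Big(\frac{b_i^2}{2\tau_i^2}-\frac12-\log\frac{b_i}{\tau_i}\Big)+O(\epsilon_R).\tag{7}$$

*Step 2: the schedule.* For large $n$, take
$$R_n=1+\sqrt{2\log n},\qquad\beta_n^2=\frac1{2\gamma B^2n\log n},\qquad s_i(n)=1-\tau_i\beta_n .$$
Then $b_i=\tau_i(1-a_i\beta_n)$, $\Delta s_i=O(n^{-3/2})$ and $\Delta R\le1/(n\sqrt{2\log n})$. Moreover, $n\epsilon_{R_n}$ decays faster than every power of $\log n$. For $a_i\ne0$, formula (6) becomes
$$q_i=\frac{a_i^2}{2\gamma B^2n^2\log n}\Big(1+\frac{1+o(1)}{\log n}\Big).$$
By (5),
$$\sum_i\frac{u_i^2}{q_i}\le\gamma B^2\Big(1-\frac{1+o(1)}{\log n}\Big),\qquad\sum_i\frac{|\nabla u_i|^2}{q_i}\le C\gamma B^2\big(W^{-1}+o(1)\big)^2.\tag{8}$$
Fix $W$ large. Lemma 1 then realizes all these steps from some index $N$ on. By (7), $\mathcal F(\nu_{s(n),R_n})\sim\beta_n^2\sum_ia_i^2$, which is the asserted rate.

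To reach $\nu_{s(N),R_N}$ from $\mu_0$, keep $R=R_N$ and move $s$ from $0$ to $s(N)$ in $J$ equal steps. For $N$ large and $a_i\neq0$, (6) gives $q_i\ge\Delta s_i(c\beta_N-C\epsilon_{R_N})\ge c_N/J$, while $\|u\|\le C_N/J$. So Lemma 1 applies for large $J$. The resulting shift of the index does not affect the limit.

*Step 3: the mean.* If the current mean is $m_n$, translate the measure and the field $u$ by $m_n$. This leaves $Q$ unchanged, because $\int u\,d\nu_{s,R}=0$. For large $n$, (8) leaves room to add the constant $n^{-1/2}$ to the kernel. The only effect of this constant is the update $m_{n+1}=(I-\gamma n^{-1/2}\Sigma^{-1})m_n$. Hence the additional term $\frac12m_n^\top\Sigma^{-1}m_n$ in $\mathcal F$ is $O(e^{-c\sqrt n})$. ∎

### 5.2 Realizing a displacement without symmetry.

For a general target, the matrix $Q_\mu(w)$ of a desired displacement need not be symmetric or positive, and Lemma 1 does not apply. We correct its traceless part by first rearranging points in a way that preserves $\mu$.

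For $f\in C(\mathbb B)$, and a smooth divergence-free field $E$ supported in the interior of $\mathbb B$, let $\Gamma_f(E)=\int f\,\nabla E\,dy$. This matrix has trace zero. We call $f$ *flexible* if $\Gamma_f$ maps onto the traceless matrices. Adding a constant to $f$, or multiplying it by a nonzero constant, does not affect flexibility.

**Lemma 7.** *The flexible functions form an open subset of $C(\mathbb B)$. For $f$ in a compact set of flexible functions, $\Gamma_f$ has a linear right inverse $\xi\mapsto E_\xi$ with $\|E_\xi\|\le C|\xi|$ uniformly. Every nonzero $f$ supported in the interior of $\mathbb B$ is flexible.*

*Proof.* Compose $\Gamma_f$ with a fixed right inverse of $\Gamma_{f_0}$. For $f$ near $f_0$, the result is close to the identity on a finite-dimensional space. This proves the first two claims.

For the last claim, take $E=\Omega\nabla h$ with $\Omega$ skew-symmetric and $h$ a test function. Then $\Gamma_f(E)=(\int f\nabla^2h)\,\Omega^\top$. The matrices $\int f\nabla^2h$ fill the space of symmetric matrices. Otherwise $\operatorname{Tr}(P\nabla^2f)=0$ in distributions for some symmetric $P\ne0$, and the Fourier transform would give $f=0$. Finally, products of symmetric and skew-symmetric matrices span the traceless ones, since for $i\ne j$
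$$e_ie_i^\top(e_ie_j^\top-e_je_i^\top)=e_ie_j^\top,\qquad(e_ie_j^\top+e_je_i^\top)(e_je_i^\top-e_ie_j^\top)=e_ie_i^\top-e_je_j^\top.\qquad∎$$

**Lemma 8.** *Fix $\pi,\gamma,B$, a point $x_*$, a number $M\ge1$ and a compact set $\mathcal C$ of flexible functions. There is $\varepsilon>0$ with the following property. Let $0<\ell\le1$, and let $\mu$ be a probability density such that $\tilde\mu(y)=\mu(x_*+\ell y)$ is $C^1$ on $\mathbb B$ and satisfies there*
$$M^{-1}\le\tilde\mu\le M,\qquad|\nabla\tilde\mu|\le M,\qquad f:=\log(\mu/\pi)(x_*+\ell\,\cdot)\in\mathcal C .$$
*Let $w$ be a compactly supported $C^1$ field, and put $\delta=\|w\|+\ell^{-d}|Q_\mu(w)|$. If*
$$0<\delta\le\varepsilon\qquad\text{and}\qquad\delta^2\le\varepsilon\operatorname{Tr}Q_\mu(w),$$
*then some $k\in\mathcal K_B$ of rank at most $d$ satisfies*
$$(\mathrm{Id}+\gamma\psi_k^\mu)_\sharp\mu=(\mathrm{Id}+w)_\sharp\mu,\qquad\gamma\,\mathrm{KSD}_k^2(\mu)\ge\tfrac12\operatorname{Tr}Q_\mu(w).$$

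*Proof.* For a traceless matrix $\xi$ with $|\xi|\le2\delta$, put
$$v_\xi(x)=\frac{\ell\,E_\xi((x-x_*)/\ell)}{\mu(x)}.$$
Then $\nabla\cdot(\mu v_\xi)=0$, so the time-one flow $R_\xi$ of $v_\xi$ preserves $\mu$. By (2), $Q_\mu(v_\xi)=\ell^d\Gamma_f(E_\xi)=\ell^d\xi$. We also have $|v_\xi|\le C\ell\delta$ and $|\nabla v_\xi|\le C\delta$.

Let $u_\xi=(\mathrm{Id}+w)\circ R_\xi-\mathrm{Id}$. This displacement gives the same push-forward as $w$, and $\|u_\xi\|\le C\delta$. The remainder
$$u_\xi-w-v_\xi=(R_\xi-\mathrm{Id}-v_\xi)+(w\circ R_\xi-w)$$
is supported in $x_*+\ell\mathbb B$ and is bounded by $C\ell\delta^2$. On that ball, $|\nabla\log(\mu/\pi)|\le C/\ell$. So (2) gives
$$Q_\mu(u_\xi)=Q_\mu(w)+\ell^d\big(\xi+e(\xi)\big),$$
where $e$ is continuous and $|e(\xi)|\le C\delta^2$.

For small $\varepsilon$, the map sending $\xi$ to the traceless part of $-\ell^{-d}Q_\mu(w)-e(\xi)$ takes the ball $\{|\xi|\le2\delta\}$ into itself. Brouwer's theorem gives a fixed point. There $Q_\mu(u_\xi)=qI$, with
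$$dq\ge\operatorname{Tr}Q_\mu(w)-C\delta^2\ge\tfrac12\operatorname{Tr}Q_\mu(w)>0 .$$
Hence $\|u_\xi\|^2\le C\varepsilon q\le\gamma B^2q$ for small $\varepsilon$, and Lemma 1 applies. ∎

### 5.3 General targets.

The next lemma says that the tails can be corrected by steps of size $O(1/n)$. It does not involve kernels, and is proved in Appendix A.

**Lemma 9.** *Let both $\pi$ and $\mu_0$ satisfy Assumptions 1–2. For large $n$ there are radii $r_n\to\infty$, probability densities $\omega_n$ and compactly supported $C^1$ fields $w_n$ such that:*

(a) *$\omega_{n+1}=(\mathrm{Id}+w_n)_\sharp\omega_n$ and $\|w_n\|\le C/n$;*

(b) *$\omega_n=\pi$ and $w_n=0$ on $\mathbb B_{r_n}$;*

(c) *$\int_{|x|>r_n}\big(1+|x|+|\log(\omega_n/\pi)|\big)(\omega_n+\pi+\mu_0)\,dx\le n^{-3}$;*

(d) *for infinitely many $n$, $\omega_n$ is positive, $C^1$, and equal to $\mu_0$ outside a compact set.*

**Theorem 10.** *Let both $\pi$ and $\mu_0\ne\pi$ satisfy Assumptions 1–2; in particular, $\mu_0$ may be Gaussian. For all $\gamma,B>0$ there are a run with kernels of rank at most $d$ and constants $c,C>0$ such that, for all $n\ge1$,*
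$$\mathcal F(\mu_n)+\|\mu_n-\pi\|_{L^1}\le\frac Cn,\qquad\frac cn\le\mathrm{KSD}_{k_n}(\mu_n)\le\mathrm{KSD}_*(\mu_n)\le\frac Cn .$$

The selected kernels therefore maximize the KSD over all of $\mathcal K_B$ up to a constant factor. In particular, they meet the inexact maximization condition [1, Assumption 4], read with a supremum, with $\varepsilon_n=O(n^{-2})$.

*Proof.* Write $\rho_0=\mu_0/\pi$.

*Step 1: a shrinking error in the bulk.* Choose $x_*$ and $j$ with $\partial_j\rho_0(x_*)\ne0$. Choose $\ell_0\le1$ so small that, on $x_*+\mathbb B_{2\ell_0}$, the derivative $\partial_j\rho_0$ has constant sign and $\ell_0|\nabla V|\le1/6$. Put $U=x_*+\mathbb B_{\ell_0}$. Fix a nonzero smooth $h\ge0$ supported in the interior of $\mathbb B$, and set
$$g=\beta\,\partial_jh,\qquad g_\ell(x)=g\big((x-x_*)/\ell\big)\quad(0<\ell\le\ell_0).$$
Then $\int g_\ell=0$, and integration by parts shows that $\int g_{\ell_0}\rho_0\,dx$ is a nonzero multiple of $\beta$. We may thus fix a small $\beta$ of suitable sign such that $|g|\le\frac12\min_U\pi$ and
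$$D_0:=\int\log\Big(1+\frac{g_{\ell_0}}\pi\Big)(\mu_0-\pi-g_{\ell_0})\,dx=\int g_{\ell_0}\rho_0\,dx+O(\beta^2)>0.\tag{9}$$

Let $\ell$ decrease in proportion to $e^{-t/d}$, and write $y=(x-x_*)/\ell$. The field $E(y)=yg(y)/d-\beta h(y)e_j$ has divergence $y\cdot\nabla g/d=\partial_tg_\ell$. Hence the densities $\pi+g_\ell$ are transported by
$$v_t(x)=-\frac{\ell E(y)}{\pi(x)+g_\ell(x)},\qquad\|v_t\|\le C,\quad|v_t|+|\partial_tv_t|\le C\ell .$$
By (2), $|Q_{\pi+g_\ell}(v_t)|\le C\ell^d$.

To compute the trace, put $p(y)=\pi(x_*+\ell y)$ and $\Theta(g,p)=(p+g)\log(1+g/p)-g$. We have $\Theta\ge g^2/(3p)$, $|\partial_p\Theta|\le g^2/p^2$ and $|\nabla p|\le p/6$. Integrating by parts,
$$\operatorname{Tr}Q_{\pi+g_\ell}(v_t)=-\frac{\ell^d}d\int\partial_g\Theta\;y\cdot\nabla g\,dy=\ell^d\int\Big(\Theta+\frac1d\,\partial_p\Theta\;y\cdot\nabla p\Big)dy\ge c\,\ell^d.\tag{10}$$

*Step 2: all late iterations.* Let $N$ be a large index as in Lemma 9(d). For $n\ge N$ put
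$$\ell_n=\ell_0(N/n)^{1/d},\qquad\bar\mu_n=\omega_n+g_{\ell_n}.$$
Let $\mathrm{Id}+w_n'$ be the flow of $v_t$ from $t=\log n$ to $t=\log(n+1)$, with $\ell=\ell_0(Ne^{-t})^{1/d}$. The field $w_n'$ is supported in $x_*+\ell_n\mathbb B$. It satisfies $\|w_n'\|\le C/n$ and $|w_n'-v_{\log n}/n|\le C\ell_n/n^2$.

Since $U\subset\mathbb B_{r_n}$, the displacement $w=w_n+w_n'$ carries $\bar\mu_n$ to $\bar\mu_{n+1}$. Lemma 9 gives $|Q_{\bar\mu_n}(w_n)|\le Cn^{-4}$. With (2) and (10), we obtain for large $N$
$$\|w\|+\ell_n^{-d}|Q_{\bar\mu_n}(w)|\le\frac Cn,\qquad\operatorname{Tr}Q_{\bar\mu_n}(w)\ge\frac{cN}{n^2},$$
where $c$ and $C$ do not depend on $N$.

By Lemma 7, the functions $\log(1+g(y)/\pi(x_*+\ell y))$, for $\ell\in[0,\ell_0]$, form a compact set of flexible functions. So the constant $\varepsilon$ of Lemma 8 is also independent of $N$. For large $N$, that lemma realizes every step $\bar\mu_n\to\bar\mu_{n+1}$ with $n\ge N$, using a kernel whose KSD is at least $c/n$.

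Once $N$ is fixed, Lemma 9(c) gives
$$\mathcal F(\bar\mu_n)+\int(1+|x|)\,|\bar\mu_n-\pi|\,dx\le C(\ell_n^d+n^{-3})=O(1/n).$$
In view of (3), it remains to reach $\bar\mu_N$ from $\mu_0$ in finitely many steps with positive KSD.

*Step 3: the first iteration.* This step makes Lemma 8 available near the initial law. Take a nonzero smooth bump $\phi_0\ge0$ supported in $(x_*+\mathbb B_{2\ell_0})\setminus U$. Then $a_0=-\int\phi_0\nabla\rho_0\,d\pi\ne0$. Pick a point $\bar x$ outside $U\cup\operatorname{supp}\phi_0$. For small $b>0$, put
$$\phi_b(x)=\phi_0(x)+b^{3/2}h\big((x-\bar x)/b\big),\qquad k_0(x,x')=\theta\,\phi_b(x)\phi_b(x').$$
The SVGD direction is $\theta a_b\phi_b$, where $a_b\to a_0$ as $b\to0$. Fix $\theta>0$ so small that, for all small $b$, the kernel is admissible and the update is a diffeomorphism. The density $\mu_1$ is then positive and $C^1$. It equals $\mu_0$ on $U$ and outside a compact set.

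The update preserves the ball $U'=\bar x+\mathbb B_b$. In the variable $y=(x-\bar x)/b$, it moves points by $O(b^{1/2})$ and has Jacobian $1+\gamma\theta b^{1/2}a_b\cdot\nabla h(y)$. So $\rho_1=\mu_1/\pi$ satisfies
$$\rho_1(\bar x+by)=\rho_0(\bar x)\big[1+b^{1/2}(f_0(y)+o(1))\big],\qquad f_0=-\gamma\theta\,a_0\cdot\nabla h .$$
It follows that, uniformly in $s\in[0,1)$ and $y\in\mathbb B$,
$$\log\big((1-s)\rho_1(\bar x+by)+s\big)=\mathrm{const}_s+\alpha_sb^{1/2}\big(f_0(y)+o(1)\big),\tag{11}$$
where $\alpha_s=(1-s)\rho_0(\bar x)/((1-s)\rho_0(\bar x)+s)\in(0,1]$. The function $f_0$ is flexible by Lemma 7. By openness, we can fix $b$ so that all the functions (11) are flexible.

*Step 4: from $\mu_1$ to $\bar\mu_N$.* Now fix $N$, so large that Step 2 applies, that $\mathbb B_{r_N}$ contains $U$, $U'$ and $\operatorname{supp}\phi_0$, and that $N^{-3}<D_0/2$. The function $\mu_1-\bar\mu_N$ is $C^1$, has compact support and has integral zero. Integrating one coordinate at a time, as in [15], we can write it as $\nabla\cdot\tilde E$ with $\tilde E\in C_c^1$.

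The densities $m_s=(1-s)\mu_1+s\bar\mu_N$ are transported by $\tilde v_s=\tilde E/m_s$, and
$$\operatorname{Tr}Q_{m_s}(\tilde v_s)=\int\log(m_s/\pi)\,(\mu_1-\bar\mu_N)\,dx .$$
The derivative of this expression in $s$ is $-\int(\mu_1-\bar\mu_N)^2/m_s\le0$. Its value at $s=1$ is at least $D_0/2$, by (9) and Lemma 9(c). So it is at least $D_0/2$ on all of $[0,1]$.

Cut $[0,1]$ into $J$ equal intervals. The flow over the interval starting at $s$ is $\mathrm{Id}+w$, with $\|w\|\le C/J$ and $|w-\tilde v_s/J|\le C/J^2$. By (2), $|Q_{m_s}(w)|\le C/J$ and $\operatorname{Tr}Q_{m_s}(w)\ge c/J$ for large $J$.

By Lemma 7, the rescaled restriction of $\log(m_s/\pi)$ to $U$ is flexible for $s$ in some interval $[s_0,1]$ with $s_0<1$. By (11), its rescaled restriction to $U'$ is flexible for $s\in[0,s_0]$. Both families are compact. Hence Lemma 8 realizes all $J$ steps, with positive KSD, when $J$ is large. ∎

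## 6 Limitations and outlook

Theorems 6 and 10 identify what kernel selection can achieve, but they are not algorithms. Their kernels are built from $\pi$ and $\mu_0$, and we have not controlled the length of the initial phase or the constants in Theorem 10. That theorem maximizes the KSD up to a constant factor. We do not know whether exact maximization over a natural class attains the same rate.

The lower bounds are statements about the limit superior, so they do not exclude smaller errors along a subsequence. They concern the mean-field iteration with admissible kernels. The nondifferentiable Laplace kernels used in the experiments of [1] are covered neither by that paper's analysis nor by ours. It also remains open whether the constant in Theorem 3 is optimal for noncommuting covariances.

## A Transport through the tails

We prove Lemma 9. The *length* of the flow of a time-dependent field $v_t$ is $\int\|v_t\|\,dt$. The main point is that the region where the density equals $\pi$ can be extended from radius of order $r$ to twice that radius by a flow of length $O(r^2)$ that does not touch the bulk.

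Write $\langle x\rangle=1+|x|$. A $C^2$ diffeomorphism is *elementary* if it changes only one coordinate $x_j$ and is increasing in it. We then denote the other coordinates by $x'$. Throughout, $r$ is large and constants do not depend on $r$.

**Step 1: a triangular transport.** There is a map $T=S_m\circ\dots\circ S_1$, with $m=2d$ and $T_\sharp\mu_0=\pi$, whose factors are elementary and satisfy
$$c\langle x\rangle\le\langle S_ix\rangle\le C\langle x\rangle,\qquad|\nabla S_i(x)|+|\nabla S_i(x)^{-1}|\le e^{C\langle x\rangle^2}.\tag{12}$$

To see this, let $F_j$ be the conditional distribution function of $x_j$ given $x_{<j}$ under $\pi$. Replace $x_j$ by the standard Gaussian quantile $t_j$ of $F_j$, in the order $j=d,\dots,1$. This carries $\pi$ to $\mathcal N(0,I)$.

By (1) and Assumption 1, the marginals of $\pi$ are $C^2$, have Gaussian upper and lower bounds, and have derivatives with Gaussian decay. Therefore $F_j$ is $C^2$, and
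$$e^{-C\langle x\rangle^2}\le\min\{F_j,1-F_j\}\le e^{C\langle x_{<j}\rangle^2-cx_j^2},\qquad e^{-C\langle x\rangle^2}\le\partial_jF_j\le|\nabla F_j|\le e^{C\langle x\rangle^2}.$$
The first pair of inequalities gives $|t_j|\le C\langle x\rangle$ and $|x_j|\le C\langle(x_{<j},t_j)\rangle$. The second pair then gives the derivative bounds in (12). These bounds pass to inverse maps. Applying the same construction to $\mu_0$, and composing with the inverse of the one for $\pi$, yields $T$.

**Step 2: truncation.** Call an elementary map *$r$-moderate* if it is the identity outside $\mathbb B_{Cr}$ and if it and its inverse have derivatives bounded by $e^{Cr^2}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\kappa_r(t)=\int_0^t\chi(t'/r)\,dt'$. For a factor $S=\mathrm{Id}+we_j$ of $T$, define
$$S^{[r]}(x)=x+\chi\Big(\frac{|x'|}r\Big)\chi\Big(\frac{x_j}{Ar}\Big)w\big(x',\kappa_r(x_j)\big)e_j,$$
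where $A\ge2$ is a large constant.

For $|x_j|\le Ar$, the derivative $\partial_jS_j^{[r]}$ is a convex combination of $1$ and a value of $1+\partial_jw$ in $\mathbb B_{3r}$. For $|x_j|\ge Ar$, it is $1+O(1/A)$, because $|w|\le Cr$ on $\mathbb B_{3r}$. So $S^{[r]}$ is elementary and $r$-moderate, and it equals $S$ on $\mathbb B_r$. It also satisfies the first estimate of (12) uniformly in $r$. Indeed, it preserves $\mathbb B_{Cr}$ and maps the complement of $\mathbb B_r$ outside $S(\mathbb B_r)\supset\mathbb B_{cr}$.

Let $T^{[r]}=S_m^{[r]}\circ\dots\circ S_1^{[r]}$ and $\nu_r=T^{[r]}_\sharp\mu_0$. Then $\nu_r$ is positive and $C^1$, and
$$\nu_r=\pi\ \text{ on }\mathbb B_{cr},\qquad\nu_r=\mu_0\ \text{ outside }\mathbb B_{Cr},\qquad|\log\nu_r|\le C'r^2\ \text{ on }\mathbb B_{Cr}.\tag{13}$$

**Step 3: factors that avoid the bulk.** The map $H=T^{[2r]}\circ(T^{[r]})^{-1}$ carries $\nu_r$ to $\nu_{2r}$. Fix a small $\theta>0$. In the expression for $H$, replace
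$$S_i^{[r]}\ \text{ by }\ S_i^{[r]}\circ(S_i^{[\theta r]})^{-1},\qquad S_i^{[2r]}\ \text{ by }\ S_i^{[2r]}\circ(S_i^{[\theta r]})^{-1}.$$
The $2m$ new factors are $r$-moderate, and each is the identity on a ball $\mathbb B_{c\theta r}$.

This replacement does not change $H$. Let $D\ge2$ bound the factor by which any truncated map or its inverse can change $\langle x\rangle$. If $\langle x\rangle\le D^{-4m}r$, all intermediate points lie in $\mathbb B_r$. There $S_i^{[r]}=S_i^{[2r]}$, so both compositions fix $x$. Otherwise all intermediate points $z$ have $\langle z\rangle\ge D^{-8m}r$. For small $\theta$, the inserted maps fix all such points.

**Step 4: short flows.** We claim that an $r$-moderate map $S=\mathrm{Id}+we_j$ which is the identity on $\mathbb B_{cr}$ is the endpoint of a flow of length $O(r^2)$, supported in an annulus $\{c'r\le|x|\le C'r\}$.

Suppose first that $|\nabla_{x'}w|\le C$. Put $J=1+\partial_jw$, so that $J\in[\epsilon,1/\epsilon]$ with $\epsilon=e^{-Cr^2}$. The path $\mathrm{Id}+twe_j$, for $0\le t\le1$, has velocity $v_t=(we_j)\circ(\mathrm{Id}+twe_j)^{-1}$. This field is supported in the support of $w$ and is bounded by $Cr$. At the image of $x$, the chain rule gives
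$$|\nabla v_t|=\frac{|\nabla w(x)|}{1-t+tJ(x)}\le\frac{C(1+J)}{1-t+tJ}\le\frac C{1-t+t\epsilon}+\frac C{t+(1-t)\epsilon}.$$
Integrating in $t$ shows that the length is $O(r+\log(1/\epsilon))=O(r^2)$.

In general, choose $b$ equal to a small constant times $r$, so that $w=0$ on $\{|x'|\le4b,\ |x_j|\le4b\}$. Write $S=S^0\circ S^+\circ S^-$, where
$$S^\pm=\mathrm{Id}+\chi\big(|x'|/(2b)\big)\,\mathbf 1_{\{\pm x_j>0\}}\,we_j .$$
All three maps are $r$-moderate. The maps $S^\pm$ are supported in $\{|x'|\le4b,\ 4b\le\pm x_j\le Cr\}$, and $S^0$ is supported in $\{2b\le|x'|\le Cr,\ |x_j|\le Cr\}$. So we may assume that $S$ is supported in a product $K\times I$, with $I$ an interval, such that the product of the $b$-neighborhoods of $K$ and $I$ stays at distance at least $b$ from the origin.

Let $\zeta(x')\in[0,1]$ be a smooth cutoff that equals $1$ on $K$, vanishes outside its $b$-neighborhood, and has $|\nabla\zeta|\le C/r$. Let $p$ be a smooth increasing diffeomorphism of $\mathbb R$ that is the identity outside the $b$-neighborhood of $I$, has slope $\epsilon'=e^{-C''r^2}$ on $I$, and satisfies $\epsilon'\le p'\le C$. Put
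$$P(x)=x+\zeta(x')\big(p(x_j)-x_j\big)e_j .$$
The first case applies to $P$. It also applies to $P\circ S\circ P^{-1}$. Indeed, this map is supported in $K\times p(I)$, where its displacement is $\epsilon'w(x',p^{-1}(x_j))e_j$. Its $x_j$-derivative takes the same values as that of $S$, and its displacement has $x'$-gradient at most $1$ when $C''$ is large. Since $S=P^{-1}\circ(P\circ S\circ P^{-1})\circ P$, concatenating three flows, one of them reversed in time, proves the claim.

**Step 5: the schedule.** By Steps 3 and 4, a flow of length $O(r^2)$, supported in $\{cr\le|x|\le Cr\}$, carries $\nu_r$ to $\nu_{2r}$. Its log-Jacobian is $O(r^2)$, so every intermediate density $\nu$ satisfies (13) with adjusted constants. In particular, $\nu(|x|>cr)=\pi(|x|>cr)$. Using (1) for both $\pi$ and $\mu_0$, we find $c_1>0$ such that
$$\int_{|x|>cr}\big(1+|x|+|\log(\nu/\pi)|\big)(\nu+\pi+\mu_0)\,dx\le e^{-c_1r^2}.\tag{14}$$

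Let $N_l=\lceil\exp(c_14^l/12)\rceil$ for large $l$. Between the indices $N_l$ and $N_{l+1}$, follow the flow from $\nu_{2^l}$ to $\nu_{2^{l+1}}$, covering length at a constant rate in the variable $\log n$. This defines $\omega_n$ and $w_n$, and we put $r_n=c2^l$ for $N_l\le n<N_{l+1}$.

The flow has length $O(4^l)$, while $\log(N_{l+1}/N_l)\ge c4^l$. So step $n$ has length $O(1/n)$, and Grönwall's inequality gives (a). Part (b) holds by construction. For $n<N_{l+1}$ we have $c_14^l\ge3\log n$, so (14) gives (c). Finally, $\omega_{N_l}=\nu_{2^l}$, which gives (d). ∎
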